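# Iterated logarithmic convergence rates of stochastic gradient methods in shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weissmann, Klein, Azizian and Döring proved that stochastic gradient descent (SGD) converges locally at a polynomial rate if gradient domination holds near the optimal value. They suggested that this analysis carries over to neural networks and neural policies. We determine what remains of it. For every even $m\ge6$ we construct a finite data set on which a fully connected softplus network with one hidden layer of width $m$ has infimal loss zero, while the least loss at weight norm $\rho$ has exact order $(\log\cdots\log\rho)^{-2}$, with $m-3$ logarithms. From an open set of initializations, SGD with suitable step sizes converges with high probability at exactly this rate in the number of steps. No choice of initialization, bounded step sizes or momentum saves more than two logarithms. Conversely, some iterated logarithm is a valid local rate for every softplus, logistic or tanh network on finite data, and one hidden layer of logistic or tanh units always gives a polynomial rate. The example also applies to entropy regularized policy gradient.

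## 1 Introduction

Gradient domination is a standard substitute for convexity in the analysis of stochastic gradient methods. Suppose that
$$\|\nabla f(w)\|\ge c\,(f(w)-f^*)^\beta\qquad\text{whenever } f(w)-f^*\le r, \tag{1.1}$$
where $f^*=\inf f$ and $\beta\in[\frac12,1]$. Under (1.1) and smoothness assumptions, Weissmann et al. [1, Theorem 5.2] show that SGD with a small initial gap and small, tuned steps satisfies $f(W_n)-f^*\in o(n^{-1/(4\beta-1)+\epsilon})$ on an event of high probability.

Their theorem does not require a minimizer, which lets them treat tabular softmax policies. They propose to apply it also to the training of networks [1, Remark 6.2], and they expect their local analysis to cover neural policies because these are analytic [1, Section 2]. Analyticity, however, gives no information when the parameters diverge. This article asks which rate can then be guaranteed.

Write $\mathrm L_1(x)=\log(e+x)$ and $\mathrm L_{K+1}=\mathrm L_1\circ\mathrm L_K$. The contributions are the following.

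1. For every even $m\ge6$ we construct $O(m^3)$ training points on which the squared loss of a softplus network with **one hidden layer** of width $m$ satisfies
$$\min_{\|w\|\le\rho}f(w)=\Theta\big(\mathrm L_{m-3}(\rho)^{-2}\big)$$
(Theorem 5.1). Small loss thus requires weights whose size is a tower of exponentials of height $m-3$.
2. On this problem (1.1) fails for every exponent. SGD converges locally at the exact rate $\mathrm L_{m-3}(n)^{-2}$. Every run of SGD or stochastic heavy ball (SHB) with bounded steps has loss at least of order $\mathrm L_{m-5}(n)^{-2}$ (Corollary 6.1).
3. Iterated logarithms are the worst case. For networks of any depth, SGD with a small initial gap converges at rate $O(1/\mathrm L_K(n))$ for some $K$ (Theorem 4.1). For one hidden layer of logistic or tanh units the rate is polynomial (Proposition 6.2).
4. The slow rates also occur for entropy regularized policy gradient with a shallow softplus policy (Corollary 7.1).

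*Table 1. Local rates of SGD. Each holds on an event of probability at least $1-\delta$, for suitable initialization and step sizes.*

| Setting | Rate of $f(W_n)-f^*$ | Ref. |
|---|---|---|
| Gradient domination (1.1) | $o(n^{-1/(4\beta-1)+\epsilon})$ | [1] |
| One hidden layer, logistic or tanh, any finite data | $O(n^{-\alpha})$ for some $\alpha>0$ | Prop. 6.2 |
| One hidden layer, softplus, data of Section 5 | $\Theta(\mathrm L_{m-3}(n)^{-2})$ | Cor. 6.1 |
| Any depth, any of these activations, any finite data | $O(1/\mathrm L_K(n))$ for some $K$ | Thm. 4.1 |

### 1.1 Literature Review and Classification of the Contribution

We begin with rates under gradient domination. Upper bounds are proved in [1, 2], and lower bounds within gradient dominated classes in [3]. The convergence results for analytic objectives in [4, 5] concern trajectories that do not escape to infinity.

It is known that the infimum of a network loss need not be attained [6, 7]. The closest earlier work is that of Kranz, Gallon, Dereich and Jentzen [8]. Using D'Acunto's finiteness theorem for asymptotic critical values [9], they show that the loss along a gradient flow started near the optimal level converges to that level. Their theorem gives no rate, and they leave SGD open. Theorem 4.1 supplies a rate for SGD, and the example shows that its form cannot be improved. The rates of order $1/\log n$ in [10, 11] concern directions and margins in classification, not the loss. We know of no earlier iterated logarithmic lower bound for the loss of a fixed network with a standard activation on a finite data set.

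Next, Hankala et al. [12] encode exponential arithmetic in training problems. Their model permits a freely designed graph, identity units and frozen weights. Here the network is fully connected, has a single hidden layer, and all parameters are free, so the data alone must enforce the structure.

Finally, several ideas are borrowed. Forcing hidden units into prescribed roles through data points appears for ReLU networks in Bertschinger et al. [13]. Producing a target by amplifying a near-cancellation is the mechanism behind border rank, see [7]. Lemma 3.1 is a definable form of Yomdin's quantitative Sard theorem [14], Lemma 3.2 uses a stopping argument as in [1, 15], and Lemma B.2 is an elementary inequality of Turán type.

## 2 Mathematical Background – Optimization without Minimizers

A network $g_w$ alternates affine maps with a componentwise activation and ends with an affine map. The vector $w$ contains all weights and biases. For a finite set $\mathcal Z$ of inputs with labels $y(z)$, the training loss is
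$$f(w)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\|g_w(z)-y(z)\|^2. \tag{2.1}$$

Unless stated otherwise, *definable* means first-order definable, with parameters, in the real field with exponentiation. We use three published facts.

- **(F1)** This structure is o-minimal [16]. Hence definable choice and $C^1$ cell decomposition hold. Definable functions of one variable are piecewise $C^1$ and monotone, with a number of pieces that is bounded in definable families [17].
- **(F2)** Every definable function on a half-line $(x_0,\infty)$ is eventually bounded by an iterate of $\exp$ [18].
- **(F3)** The real field with all power functions $x\mapsto x^\alpha$, $x>0$, is o-minimal. A function definable in it is, as $x\downarrow0$, either eventually zero or asymptotic to some $cx^\alpha$ with $c\ne0$ [19].

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Assumptions on the Objective and the Oracle

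**Assumption 2.1.** The function $f$ is $C^2$, definable and bounded below. The oracle satisfies $\mathbb E[V(w,\zeta)]=\nabla f(w)$, and there are $C>0$ and $P\ge2$ with
$$\|V(w,\zeta)\|+\|\nabla^2f(w)\|\le C(1+\|w\|)^P\quad\text{for all }w,\zeta.$$

This holds for (2.1) with single-sample or mini-batch gradients, for any depth and for the softplus, logistic and tanh activations. Indeed, these activations are definable and have bounded first and second derivatives.

### 2.2 Stochastic Gradient Methods

With independent copies $\zeta_n$ of $\zeta$, a deterministic start $W_0=W_1$ and $\nu\in[0,1)$, SHB is the recursion
$$W_{n+1}=W_n-\gamma_nV(W_n,\zeta_{n+1})+\nu(W_n-W_{n-1}).$$
SGD is the case $\nu=0$. Put $Y_n=f(W_n)-f^*$ and $\Gamma_n=\sum_{i<n}\gamma_i$. All upper bounds concern SGD with
$$\gamma_n=\gamma_1n^{-\theta},\qquad 0<\bar\theta:=1-\theta<\frac1{4P+4}. \tag{2.2}$$

## 3 Preliminary Discussion on Descent along Unbounded Trajectories

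The first lemma takes the place of gradient domination. In a large ball, the gradient can be small only near finitely many levels of $f$. Let $\tau(\rho)=(\log\rho)^{-1/3}$.

**Lemma 3.1.** Under Assumption 2.1 there are $C>0$ and finitely many definable functions $\psi_j\ge0$ such that, for all large $\rho$,
$$\|w\|\le\rho\ \text{ and }\ \rho\|\nabla f(w)\|\le\tau(\rho)\quad\Longrightarrow\quad |f(w)-f^*-\psi_j(\rho)|\le C\tau(\rho)\ \text{ for some }j.$$

The second lemma controls the noise without assuming bounded iterates.

**Lemma 3.2.** Let Assumption 2.1 hold, and fix $W_1$, $\theta$ as in (2.2) and $\delta,\kappa\in(0,1)$. For all sufficiently small $\gamma_1\le1$, with probability at least $1-\delta$, SGD satisfies for all $n\le n'$
$$\Big|Y_{n'}-Y_n+\sum_{i=n}^{n'-1}\gamma_i\|\nabla f(W_i)\|^2\Big|\le\kappa n^{-1/4}, \tag{3.1}$$
$$\Big\|W_{n'}-W_n+\sum_{i=n}^{n'-1}\gamma_i\nabla f(W_i)\Big\|\le\kappa n^{-1/4}, \tag{3.2}$$
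$$\|W_n\|\le\|W_1\|+\kappa+\sqrt{\Gamma_n(Y_1+\kappa)}. \tag{3.3}$$

Both lemmas are proved in Appendix A.

## 4 Convergence for Definable Objectives

**Theorem 4.1.** Under Assumption 2.1 there are $r>0$ and $K\in\mathbb N$ with the following property. Let $f(W_1)-f^*\le r$ and $\delta\in(0,1)$, and run SGD with (2.2) and sufficiently small $\gamma_1$. Then, with probability at least $1-\delta$,
$$f(W_n)-f^*\in O\big(1/\mathrm L_K(n)\big).$$

*Proof.* Each $\psi_j$ has a limit in $[0,\infty]$ as $\rho\to\infty$. Choose $r<1$ such that $3r$ is smaller than all nonzero limits.

If $\psi_j\to0$, then either $\psi_j$ eventually vanishes, or $1/\psi_j$ eventually increases and has a definable inverse. Applying (F2) to these inverses gives $K\ge2$ with $\psi_j(\rho)=O(1/\mathrm L_K(\rho))$ for all such $j$.

Work on the event of Lemma 3.2 with $\kappa=r$. There $Y_i\le2r$, $\sum_i\gamma_i\|\nabla f(W_i)\|^2\le2r$ and $\|W_i\|\le\rho_i:=Ci^{\bar\theta/2}$. If $\rho_i\|\nabla f(W_i)\|>\tau(\rho_i)$ held for all $i\in[\sqrt n,n]$, we would get
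$$2r\ge c\sum_{\sqrt n\le i\le n}\frac1{i(\log i)^{2/3}}\ge c(\log n)^{1/3},$$
which is false for large $n$. So Lemma 3.1 applies at some $i\in[\sqrt n,n]$. Since $Y_i\le2r$, the corresponding $\psi_j$ has limit zero, and hence $Y_i=O(1/\mathrm L_K(n))$. Finally, (3.1) gives $Y_n\le Y_i+n^{-1/8}$. ∎

The next theorem turns a bound on the size of near-optimal parameters into an exact rate.

**Theorem 4.2.** Let Assumption 2.1 hold and let $\phi=\mathrm L_K^{-2}$ with $K\ge3$. Suppose that, for some $c_0,C_0>0$,
$$c_0\phi(\rho)\le\min_{\|w\|\le\rho}f(w)-f^*\le C_0\phi(\rho)\quad\text{for all }\rho\ge0. \tag{4.1}$$

(i) Inequality (1.1) fails for all $\beta,c,r>0$.

(ii) For every $W_1$, every $\nu\in[0,1)$ and every bounded step size sequence there is $c>0$ such that $Y_n\ge c\,\mathrm L_{K-2}(n)^{-2}$ for all $n$, on every sample path.

(iii) There is a nonempty open set $\mathcal U_1$ such that, for $W_1\in\mathcal U_1$, $\delta\in(0,1)$ and sufficiently small $\gamma_1$, SGD with (2.2) satisfies $Y_n=\Theta(\mathrm L_K(n)^{-2})$ with probability at least $1-\delta$.

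*Proof.* (i) If (1.1) holds, we may assume $r\le1\le\beta$. A gradient flow started at gap at most $r$ then has gap $O(s^{-1/(2\beta-1)})$ at time $s$. By Cauchy–Schwarz its norm is at most $\|w(0)\|+\sqrt{rs}$. This contradicts (4.1).

(ii) The numbers $M_n=2+\max_{i\le n}\|W_i\|$ satisfy $M_{n+1}\le CM_n^P$. Hence $\log M_n=O(P^n)$ and $\mathrm L_2(\|W_n\|)=O(n)$. Now apply (4.1).

(iii) Choose $B>2C_0$ larger than every finite limit of the functions $\psi_j/\phi$. Since $\tau/\phi\to0$, Lemma 3.1 gives $\rho_1$ such that for $\rho\ge\rho_1$,
$$\|w\|\le\rho,\quad B\phi(\rho)\le f(w)-f^*\le3B\phi(\rho)\quad\Longrightarrow\quad\rho\|\nabla f(w)\|>\tau(\rho). \tag{4.2}$$
Put $\rho_n=(\rho_1^2+\Gamma_n)^{1/2}$ and $\phi_n=\phi(\rho_n)$. From $|\phi'(\rho)|\le2/(\rho\log\rho)$ we obtain
$$0\le\phi_n-\phi_{n+1}\le\frac{\gamma_n}{\rho_n^2\log\rho_n}. \tag{4.3}$$
Enlarge $\rho_1$ so that $(\log\rho_1)^{1/3}\ge3B$, $B\phi_1\le\frac18$, and $\phi_{n+1}\ge\frac23\phi_n$ whenever $\gamma_1\le1$. Since $\phi(\rho/8)\sim\phi(\rho)$, (4.1) lets us also assume that the open set
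$$\mathcal U_1=\{w:\|w\|<\rho_1/4,\ f(w)-f^*<B\phi_1\}$$
is nonempty.

Choose $\kappa\le\frac18$ with $\kappa n^{-1/4}\le B\phi(\rho_1+n)$ for all $n$. On the event of Lemma 3.2 we then have $\kappa n^{-1/4}\le B\phi_n$, and (3.3) gives $\|W_n\|\le\rho_n$.

Suppose that $n'$ is the first index with $Y_{n'}>3B\phi_{n'}$, and let $n<n'$ be the last earlier index with $Y_n\le B\phi_n$. For $n<i<n'$, (4.2) and (4.3) give $\gamma_i\|\nabla f(W_i)\|^2\ge3B(\phi_i-\phi_{i+1})$. By (3.1),
$$Y_{n'}\le2B\phi_n-3B(\phi_{n+1}-\phi_{n'})\le3B\phi_{n'},$$
a contradiction. Thus $c_0\phi_n\le Y_n\le3B\phi_n$ for all $n$. Since $\rho_n=\Theta(n^{\bar\theta/2})$, we have $\phi_n\sim\phi(n)$. ∎

## 5 Lower Bound for One Hidden Layer

In this section $\sigma(u)=\log(1+e^u)$ and $g_w(z)=A_2\sigma(A_1z+b_1)+b_2$, with $m$ hidden units and $m$ outputs.

**Theorem 5.1.** For every even $m\ge6$ there are a set $\mathcal Z\subset\mathbb Q^{4m-5}$ of $O(m^3)$ points, labels $y(z)\in\{-1,0,1,2,3\}^m$ and constants $c_0,C_0>0$ such that the loss (2.1) satisfies
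$$\frac{c_0}{\mathrm L_{m-3}(\rho)^2}\le\min_{\|w\|\le\rho}f(w)\le\frac{C_0}{\mathrm L_{m-3}(\rho)^2}\qquad\text{for all }\rho\ge0.$$

The data set consists of base points and guards.

**Base points.** Let $k=m-2$ and let $o$ be the origin. Name the standard basis vectors
$$s_1,\dots,s_m,\quad e_+,e_-,\quad z_1,\dots,z_k,\quad\xi_1,\dots,\xi_k,\quad\xi'_1,\dots,\xi'_{k-1}.$$
For $\ell<k$, *block* $\ell$ consists of the five points $z_\ell+a\xi_\ell+a'\xi'_\ell$ with
$$(a,a')\in\{(0,0),(1,0),(2,0),(0,1),(0,2)\}.$$
Block $k$ consists of the three points $z_k+a\xi_k$, $a=0,1,2$. Let $h(\ell)\in\{m-1,m\}$ have the parity of $\ell+1$.

The following table assigns to each base point a set of *owners* and defines functions $p_1,\dots,p_m,t$. Values not listed are zero, and indices in the second row are taken modulo $m$.

| Base point | Owners | Values |
|---|---|---|
| $o$ | none | |
| $s_j$ | $j,\ j+1$ | $p_j=p_{j+1}=1$ |
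| $e_+$ | $m$ | $t=1$ |
| $e_-$ | $m-1$ | $t=-1$ |
| block $\ell<k$ | $\ell,\ h(\ell)$, and $\ell+1$ if $a=0$ | $p_\ell=1+a+a'$, $\ p_{h(\ell)}=1+a$, $\ p_{\ell+1}=a'$ |
| block $k$ | $k,\ m-1$ | $p_k=p_{m-1}=1+a$, and $t=1$ if $a=0$ |

**Guards.** Put $q_j=(s_{j-1}+s_j)/2$ for $1\le j\le m$, and $q_0=o$. The guards are the following points:

- **(G1)** the midpoint of any two distinct base points without a common owner;
- **(G2)** $q_j+\frac r{12}(z-q_j)$ for $r=1,\dots,11$;
- **(G3)** $\frac13(z+q_j+q_l)$ for $l=0,\dots,m$.

In (G2) and (G3), $j$ ranges over $1,\dots,m$ and $z$ over the base points not owned by $j$. All $p_j$ and $t$ are zero at guards.

The set $\mathcal Z$ consists of all base points and guards, and the labels are $y=(p_1,\dots,p_{m-1},t)$. The table shows that
$$\sum_{j=1}^m(-1)^jp_j=0. \tag{5.1}$$

*Sketch of proof.* The complete proof is in Appendix B.

- The label coordinates span a space of dimension $m$, so no hidden unit is spare. The guards force the units, divided by large scales $R_j$, to approach $p_1,\dots,p_m$, one each.
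- By (5.1), the output $t$ can only arise by amplifying the small residual of an alternating sum of the units. Everything else in this sum must cancel almost exactly.
- A rescaled unit deviates from its piecewise linear limit by an amount exponentially small in $R_j$ where it is active, but by order $1/R_j$ at its kink. On block $\ell$, the kink error of unit $\ell+1$ can only be cancelled by the exponentially small error of unit $\ell$. Hence $R_{\ell+1}\ge e^{R_\ell/3}$.

## 6 Application in the training of neural networks

Combining Theorems 4.1, 4.2 and 5.1 gives the main result.

**Corollary 6.1.** Let $f$ be the loss of Theorem 5.1, trained with single-sample or mini-batch gradients. Then $f^*=0$, and (1.1) fails for every exponent. Moreover:

(i) Every run of SGD or SHB with bounded step sizes satisfies $f(W_n)\ge c\,\mathrm L_{m-5}(n)^{-2}$.

(ii) If $f(W_1)$ and $\gamma_1$ are small enough, SGD with (2.2) satisfies $f(W_n)\to0$ with probability at least $1-\delta$.

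(iii) For $W_1$ in a nonempty open set and small enough $\gamma_1$, SGD with (2.2) satisfies $f(W_n)=\Theta(\mathrm L_{m-3}(n)^{-2})$ with probability at least $1-\delta$.

In words: a small initial loss and small steps do lead to the optimal value, as [1, Remark 6.2] proposes. But six hidden units already allow the rate $(\log\log\log n)^{-2}$, and each further pair of units adds two logarithms. The theorems of [1] are not contradicted, since their hypotheses fail here. The data are specially designed, and we make no claim about typical labels.

The choice of activation matters.

**Proposition 6.2.** Let $f$ be the loss (2.1) of a network with one hidden layer of logistic or tanh units, on any finite data set. Then the conclusion of Theorem 4.1 improves to $f(W_n)-f^*\in O(n^{-\alpha})$, for some $\alpha>0$ depending on $f$, $\theta$ and $\gamma_1$.

The proof is given in Appendix C.

## 7 Application in Reinforcement Learning

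For tabular softmax policies with entropy regularization, [1, Corollary 7.2] gives a local rate close to $1/n$. We now replace the table by a network.

Consider the Markov decision process with state space $\mathcal Z$ from Theorem 5.1 and actions $0,\dots,m$. The initial state and all transitions are uniform on $\mathcal Z$. The discount factor is arbitrary in $[0,1)$, and $H$ denotes the sum of its nonnegative powers. For a regularization parameter $\lambda\in(0,\frac14]$, the rewards are
$$r(z,a)=\lambda(1+y_a(z))\in[0,1],\qquad y_0:=0.$$
Let $\pi_w(\cdot|z)=\operatorname{softmax}(g_w(z))$, where $g_w$ has one hidden layer of $m$ softplus units and $m+1$ outputs. Let $J(w)=V_\lambda^*-V_\lambda^{\pi_w}$ be the gap to the optimal regularized value over all policies. The oracle draws $z$ uniformly and $a\sim\pi_w(\cdot|z)$, and returns
$$-H\big(r(z,a)-\lambda\log\pi_w(a|z)\big)\nabla_w\log\pi_w(a|z).$$

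**Corollary 7.1.** All conclusions of Corollary 6.1 hold for $J$ with this oracle.

*Proof.* The optimal policy is $\pi^*(\cdot|z)=\operatorname{softmax}(y_0(z),\dots,y_m(z))$, and
$$J(w)=\frac{\lambda H}{|\mathcal Z|}\sum_z\mathrm{KL}\big(\pi_w(\cdot|z)\,\|\,\pi^*(\cdot|z)\big).$$
The oracle is unbiased because $\sum_a\nabla_w\pi_w(a|z)=0$. Definability and the polynomial bounds hold as for (2.1), so Assumption 2.1 is satisfied.

The differences $g_{w,a}-g_{w,0}$, $1\le a\le m$, form a network as in Section 5, with parameter $\tilde w$ satisfying $\|\tilde w\|\le C\|w\|$. Since $\pi^*>0$, Pinsker's inequality gives $f(\tilde w)\le CJ(w)$ whenever $J(w)$ is small. Thus $J(w)\ge c\min\{1,f(\tilde w)\}$.

Conversely, append a zero output to any $\tilde w$. Then $J\le Cf(\tilde w)$, because log-sum-exp has a bounded Hessian. Hence $\inf J=0$, and $J$ satisfies (4.1) with $K=m-3$. Apply Theorems 4.1 and 4.2. ∎

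## A Proofs of Section 3

*Proof of Lemma 3.1.* Consider the definable family
$$\Sigma_\rho=\{f(w)-f^*:\ \|w\|\le\rho,\ \rho\|\nabla f(w)\|\le\tau(\rho)\}.$$
Definable choice gives a witness $w_\rho(x)$ for each $x\in\Sigma_\rho$. By (F1), up to finitely many points, $\Sigma_\rho$ splits into a uniformly bounded number of intervals on which every coordinate of $w_\rho$ is $C^1$ and monotone. These arcs lie in the ball of radius $\rho$, so their total length is at most $C\rho$.

Differentiating $f(w_\rho(x))=f^*+x$ gives $1\le\|w_\rho'(x)\|\tau(\rho)/\rho$. Integrating shows that $\Sigma_\rho$ has measure at most $C\tau(\rho)$. By cell decomposition, for large $\rho$ the set $\Sigma_\rho$ consists of a fixed number of points and intervals that depend definably on $\rho$. Take their left endpoints as the $\psi_j(\rho)$. ∎

*Proof of Lemma 3.2.* Let $N$ be the first $n$ with $\|W_n\|>(\|W_1\|+2)n^{\bar\theta/2}$, and put $Z_i=V(W_i,\zeta_{i+1})-\nabla f(W_i)$. Condition (2.2) gives $\theta-\bar\theta P>\frac34$. The constants below do not depend on $\gamma_1$.

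For $i<N$, both $\nabla f(W_i)$ and $Z_i$ have norm at most $Ci^{\bar\theta P/2}$. For small $\gamma_1$ the step has length at most one, so the Hessian along it obeys the same bound. Taylor's formula gives
$$Y_{i+1}=Y_i-\gamma_i\|\nabla f(W_i)\|^2-\gamma_i\langle\nabla f(W_i),Z_i\rangle+r_i,\qquad|r_i|\le C\gamma_1^2i^{-3/2}.$$

The vectors $D_i=\mathbf 1_{\{i<N\}}\gamma_i\big(\langle\nabla f(W_i),Z_i\rangle,Z_i\big)$ are martingale differences with $\|D_i\|\le C\gamma_1i^{-\theta+\bar\theta P}$. Hence $M_n=\sum_{i<n}i^{1/4}D_i$ satisfies $\mathbb E\|M_n\|^2\le C\gamma_1^2$. By Doob's inequality, for small $\gamma_1$ we have $\sup_n\|M_n\|\le\kappa/4$ with probability at least $1-\delta$.

On this event, summation by parts gives $\|\sum_{i=n}^{n'-1}D_i\|\le\frac\kappa2n^{-1/4}$. For small $\gamma_1$ the remainders $r_i$ contribute at most the same amount. So (3.1) and (3.2) hold for $n\le n'\le N$. Since $Y_n\ge0$, they imply (3.3) for $n\le N$ by Cauchy–Schwarz.

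Finally, $\Gamma_n\le\gamma_1n^{\bar\theta}/\bar\theta$. If $\gamma_1(Y_1+1)\le\bar\theta$, then (3.3) at $n=N$ contradicts the definition of $N$. Thus $N=\infty$ on this event. ∎

## B Proof of Theorem 5.1

### B.1 Auxiliary results

The softplus function is increasing and convex. It is also log-concave, since $\sigma\sigma''\le(\sigma')^2$ is equivalent to $\sigma(u)\le e^u$. Moreover,
$$\sigma(u)=u+\sigma(-u),\qquad\tfrac12\min\{1,e^u\}\le\sigma(u)\le e^u,\qquad\sigma(u)+\sigma(-u)\ge2\log2. \tag{B.1}$$

A function on the base points that is affine on each block extends to an affine function on $\mathbb R^{4m-5}$. In particular, for each $j$ there is an affine $v_j$ that vanishes on the base points owned by $j$ and is at least $1$ on the others. On a block that $j$ owns only in part, take $v_j=a$.

Since $v_j(q_l)\ge\frac12$ for $l\ne j$, every $v_j$ is at least $\frac1{24}$ at every guard. In particular no guard coincides with an owned base point, so the labels are well defined.

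Let $T=\operatorname{span}(p_1,\dots,p_m,t)\subset\mathbb R^{\mathcal Z}$. Its elements vanish at $o$ and at all guards.

**Lemma B.1.** Up to scaling, (5.1) is the only linear relation among $1,p_1,\dots,p_m,t$. If $x\in T$ vanishes at one of $e_\pm$ and at all $s_l$ with $l\notin\{i-1,i\}$, then $x\in\mathbb Rp_i$.

*Proof.* Evaluation at $o$ and at $e_\pm$ determines the coefficients of $1$ and $t$. The value of $\sum_l\mu_lp_l$ at $s_l$ is $\mu_l+\mu_{l+1}$. If all these values vanish, then $(-1)^l\mu_l$ is constant. If they vanish for $l\notin\{i-1,i\}$, then $(-1)^l\mu_l$ is constant over $l\ne i$, and we subtract a multiple of (5.1). ∎

**Lemma B.2.** Let $u,\tilde u$ be nonincreasing affine functions on $[0,\infty)$ with $u(0),\tilde u(0)\le0$. Let $F=c_1\sigma(u)+c_2\sigma(\tilde u)+c_3$ with arbitrary real coefficients. Then
$$|F(10)-F(9)|\le4\cdot7^7\max_{r=0,\dots,8}|F(r+1)-F(r)|.$$

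*Proof.* The function $E=(1+e^u)(1+e^{\tilde u})F'$ is a linear combination of $e^u$, $e^{\tilde u}$ and $e^{u+\tilde u}$, and $|F'|\le|E|\le4|F'|$. If $E\equiv0$, then $F$ is constant. Otherwise $E$ has at most two zeros, so it has constant sign on one of $(0,3)$, $(3,6)$, $(6,9)$. The three integrals $I_r=\int_r^{r+1}|E|$ belonging to that interval are at most four times the maximum in the statement.

Under a unit shift, each of the three exponentials is multiplied by a number in $(0,1]$. The resulting linear recurrence gives
$$|E(x+3)|\le3|E(x+2)|+3|E(x+1)|+|E(x)|,$$
so $I_{r+3}\le7\max\{I_r,I_{r+1},I_{r+2}\}$. At most seven applications bound $I_9$, and $|F(10)-F(9)|\le I_9$. ∎

For a function $x$ on $\mathcal Z$, define the second differences
$$\Delta_\ell x=x(z_\ell)-2x(z_\ell+\xi_\ell)+x(z_\ell+2\xi_\ell)\qquad(\ell\le k),$$
and define $\Delta'_\ell$ in the same way with $\xi'_\ell$ for $\ell<k$. A function is affine on a block exactly when its second differences on that block vanish.

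### B.2 The lower bound

Take any sequence of parameters $w$ with $\epsilon:=\sqrt{f(w)}\to0$. It suffices to find a subsequence along which $\epsilon\,\mathrm L_{m-3}(\|w\|)$ is bounded away from zero. Indeed, if the lower bound failed, there would be a sequence along which this product tends to zero, and $\mathrm L_{m-3}\ge1$ would force $\epsilon\to0$.

We suppress the sequence index and pass to subsequences freely. Inequalities are meant for all late terms.

Let $u_1,\dots,u_m$ be the affine pre-activations of the hidden units. Let $S\subset\mathbb R^{\mathcal Z}$ be the span of the centred units $\sigma(u_j)-\sigma(u_j(o))$. The $m$ coordinates of $g_w-g_w(o)$ lie in $S$ and are within $O(\epsilon)$ of the basis $p_1,\dots,p_{m-1},t$ of $T$. They therefore form a basis of $S$. It follows that the centred units are linearly independent and that
$$\operatorname{dist}(x,T)\le C\epsilon\|x\|\qquad\text{for all }x\in S. \tag{B.2}$$

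**Step 1: each unit approaches some $p_i$.** Fix a unit $u=u_j$. Normalize its centred version and pass to a limit $x$. By (B.2), $x\in T\setminus\{0\}$.

For a base point $z\ne o$, the point $z/2$ is a guard, so convexity gives $0=x(z/2)\le x(z)/2$. Thus $x\ge0$. Since $x(e_+)=-x(e_-)$, both values vanish.

If $s_l$ and $s_{l'}$ have no common owner, their midpoint is a guard, and monotonicity of $\sigma$ gives $\min\{x(s_l),x(s_{l'})\}\le0$. Regard the $s_l$ as the edges of a cycle on the owners $1,\dots,m$. The edges where $x>0$ meet pairwise, so they lie in some $\{s_{i-1},s_i\}$. By Lemma B.1, $x$ is a positive multiple of $p_i$. Call $i$ the *type* of the unit, and choose $R=R_j>0$ such that $(\sigma(u)-\sigma(u(o)))/R\to p_i$.

Next we remove the centring. Let $\mu=\sigma(u(o))/R>0$. Log-concavity at $o,s_i/2,s_i$ gives $(\mu+\alpha)^2\ge\mu(\mu+\alpha')$ with $\alpha\to0$ and $\alpha'\to1$. Thus $\mu(\alpha'-2\alpha)\le\alpha^2$, so $\mu\to0$ and
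$$x_j:=\sigma(u_j)/R_j\to p_i.$$

We claim that $R\to\infty$. Every $p_i$ takes the values $1,2,3$ on three equally spaced collinear base points: use block $i$ if $i\le k$, block $k$ if $i=m-1$, and block $1$ if $i=m$. Let $\alpha_1,\alpha_2,\alpha_3$ be the values of $x_j$ there. Since $u$ is affine and $e^u=e^{\sigma(u)}-1$,
$$(e^{R\alpha_1}-1)(e^{R\alpha_3}-1)=(e^{R\alpha_2}-1)^2.$$
If $R\to0$, division by $R^2$ yields $3=4$. If $R\to\bar R\in(0,\infty)$, we get $e^{\bar R}+e^{3\bar R}=2e^{2\bar R}$, which is also false. Hence $R_j\to\infty$, and for $z\in\mathcal Z$,
$$u_j(z)/R_j\to p_i(z)\ \text{ if }p_i(z)>0,\qquad u_j(z)\le o(R_j)\ \text{ if }p_i(z)=0. \tag{B.3}$$

**Step 2: the types are distinct.** Suppose that two units have type $i$. Their centred versions span a plane, which contains a vector $x$ of norm one with $x(s_i)=0$. By (B.2), we may assume $x\to\bar x\in T\setminus\{0\}$.

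Let $z$ be a base point not owned by $i$, and consider the ray $r\mapsto q_i+\frac r{12}(z-q_i)$. By (B.3), each of the two pre-activations, divided by its own scale, tends to $1$ at $r=0$ and is at most $o(1)$ at $r=1$. Both are therefore decreasing along the ray and negative for $r\ge2$.

The values of $x$ at the guards $r=2,\dots,11$ tend to zero. Lemma B.2, applied after a shift by two, gives $\bar x(z)=0$. This holds for every base point not owned by $i$, so $\bar x\in\mathbb Rp_i$ by Lemma B.1. Since $\bar x(s_i)=0$, we get $\bar x=0$, a contradiction.

After relabelling the units, $x_j\to p_j$ for all $j$.

**Step 3: the units nearly cancel.** Write the last output as $\sum_jc_jx_j+\text{const}$, where $c_j=R_j(A_2)_{mj}$. It tends to $t$, which is not in the span of $1,p_1,\dots,p_m$. Hence
$$\eta:=1/\max_j|c_j|\to0.$$
Put $\lambda_j=\eta c_j$ and $D=\sum_j\lambda_jx_j$. Then
$$D(z)-D(z')=\eta\,(t(z)-t(z'))+o(\eta)\qquad(z,z'\in\mathcal Z). \tag{B.4}$$
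The limit of $D$ is thus constant. By Lemma B.1, $\lambda_j\to\pm(-1)^j$, with the same sign for all $j$.

**Step 4: units are negligible at base points they do not own.** We show that
$$x_j(z)=o(\eta)\quad\text{for every base point }z\text{ not owned by }j. \tag{B.5}$$
Consider the guards $\zeta_l=\frac13(z+q_j+q_l)$, $0\le l\le m$. For any unit $i$ and any $l\ne i$, (B.3) gives $u_i(q_i)\sim R_i$ and $u_i(q_l)\le(\frac12+o(1))R_i$. Consequently
$$u_i(\zeta_l)\le u_i(\zeta_i)-R_i/7.$$
Also $u_i(\zeta_i)\le o(R_i)$, because $\zeta_i$ is a guard. By (B.1),
$$\frac{x_i(\zeta_l)}{x_i(\zeta_i)}\le2e^{-R_i/7}\max\{1,e^{u_i(\zeta_i)}\}\to0.$$

Let $i$ maximize $x_i(\zeta_i)$, and call the maximum $M$. The last estimate gives $D(\zeta_i)-D(\zeta_0)=\lambda_iM+o(M)$. Since $t$ vanishes at guards, (B.4) yields $M=o(\eta)$.

Finally, $\zeta_j$ lies between $z$ and $q_j$, and $u_j(z)\le u_j(q_j)$ by (B.3). Hence $x_j(z)\le x_j(\zeta_j)\le M$, which proves (B.5).

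Applying (B.4) and (B.5) at $e_+$ and $o$ gives $\lambda_mx_m(e_+)\sim\eta$. So $\lambda_m>0$, and $\lambda_j\to(-1)^j$.

**Step 5: the scales form a tower.** By convexity, all second differences of all $x_j$ are nonnegative. On block $\ell$ we have $u_\ell\ge\frac23R_\ell$. The identity $\sigma(u)=u+\sigma(-u)$ therefore shows that
$$\text{the second differences of }x_\ell\text{ on block }\ell\text{ are }o\big(e^{-R_\ell/2}/R_\ell\big). \tag{B.6}$$

On block $k$ we have $\Delta_kt=1$, so (B.4) and (B.5) give
$$(1+o(1))\eta=\lambda_k\Delta_kx_k+\lambda_{m-1}\Delta_kx_{m-1}\le\Delta_kx_k,$$
because $\lambda_{m-1}<0$. With (B.6) this implies
$$\eta\le e^{-R_k/2},\qquad\|w\|\ge|(A_2)_{mk}|=\frac{|\lambda_k|}{\eta R_k}\ge e^{R_k/2}. \tag{B.7}$$

Now let $\ell<k$, and put $\Phi_\ell=\Delta_\ell+\Delta'_\ell$ and $b=u_{\ell+1}(z_\ell)$. Unit $\ell+1$ does not own the two points with $a>0$, so (B.5) gives
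$$\Delta_\ell x_{\ell+1}=\sigma(b)/R_{\ell+1}+o(\eta).$$
At the two points with $a'>0$ its pre-activation tends to $+\infty$, so (B.1) gives
$$\Delta'_\ell x_{\ell+1}=(\sigma(-b)+o(1))/R_{\ell+1}.$$
Since $\sigma(b)+\sigma(-b)\ge2\log2>1$ for every $b$,
$$\Phi_\ell x_{\ell+1}\ge1/R_{\ell+1}-\eta. \tag{B.8}$$

The function $t$ vanishes on block $\ell$, so $\Phi_\ell D=o(\eta)$. The coefficients $\lambda_{\ell+1}$ and $\lambda_{h(\ell)}$ have the sign opposite to that of $\lambda_\ell$. By (B.5),
$$|\lambda_{\ell+1}|\Phi_\ell x_{\ell+1}+|\lambda_{h(\ell)}|\Phi_\ell x_{h(\ell)}=|\lambda_\ell|\Phi_\ell x_\ell+o(\eta).$$
Dropping the second term, which is nonnegative, and using (B.6) and (B.8), we obtain
$$1/R_{\ell+1}\le e^{-R_\ell/2}+2\eta.$$

If $\eta\le e^{-R_{\ell+1}/2}$, then $2\eta\le1/(2R_{\ell+1})$, and so
$$R_{\ell+1}\ge\tfrac12e^{R_\ell/2}\ge e^{R_\ell/3}\ge R_\ell.$$
In particular $\eta\le e^{-R_\ell/2}$. Starting from (B.7), downward induction proves these inequalities for all $\ell<k$. Thus $R_k\le2\log\|w\|$ and $R_\ell\le3\log R_{\ell+1}$, which gives $R_2=O(\mathrm L_{k-1}(\|w\|))$.

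**Step 6: conclusion.** The functional $\Phi_1$ vanishes on $T$ and on constants, so (B.2) gives $\Phi_1x_2=O(\epsilon)$. On the other hand, (B.8) and $\eta\le e^{-R_2/2}$ give $\Phi_1x_2\ge1/(2R_2)$. Hence
$$\epsilon\ge c/R_2\ge c/\mathrm L_{k-1}(\|w\|).$$
Since $k-1=m-3$, the lower bound follows. ∎

### B.3 The upper bound

It suffices to treat large $\rho$. We first build functions $\bar x_j$ that cancel exactly, and then realize them by hidden units.

**Choice of scales.** Let
$$\chi(R)=\frac{\sigma(R)-2\sigma(2R)+\sigma(3R)}R.$$
This function is continuous and positive, and $\chi(R)\sim e^{-R}/R$ as $R\to\infty$. For large $R$, the intermediate value theorem gives $b(R)\in(-1,0)$ with
$$\sigma(b(R)+2R)=2\sigma(b(R)+R).$$
Set $R_k=\frac14\log\rho$ and $\eta=\chi(R_k)$. For $\ell=k-1,\dots,1$ choose $R_\ell\ge1$ with
$$\chi(R_\ell)=\sigma(b(R_{\ell+1}))/R_{\ell+1}.$$
Then $R_\ell\sim\log R_{\ell+1}$, so $R_2=\Theta(\mathrm L_{m-3}(\rho))$.

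**Exact cancellation.** Let $\bar x_j$ vanish at all guards and at all base points not owned by $j$. For $j\le k$, define $\bar x_j=\sigma(\bar u_j)/R_j$ at the owned points, where

- $\bar u_j=\sigma^{-1}(R_j)$ at $s_{j-1}$ and $s_j$,
- $\bar u_j=R_jp_j$ on block $j$,
- $\bar u_j=b(R_j)+a'R_j$ on block $j-1$, if $j\ge2$.

On block $\ell<k$, both second differences of $\bar x_\ell$ and both second differences of $\bar x_{\ell+1}$ equal $\chi(R_\ell)$. So $\bar x_{h(\ell)}:=\bar x_\ell-\bar x_{\ell+1}$ is affine on that block. Likewise, $\bar x_{m-1}:=\bar x_k-\eta t$ is affine on block $k$.

Complete the definition by setting $\bar x_m(e_+)=\bar x_{m-1}(e_-)=\eta$, and by letting $\bar x_{m-1}$ and $\bar x_m$ equal $1$ at the points $s_l$ they own. Then, on all of $\mathcal Z$,
$$\sum_j(-1)^j\bar x_j=\eta t,\qquad\bar x_j=p_j+O(1/R_2),\qquad\bar x_j\ge0. \tag{B.9}$$

**Realization.** For $j\in\{m-1,m\}$ put $R_j=\eta^{-2}$ and $\bar u_j=R_j\bar x_j$ at the owned points. Extend each of $\bar u_1,\dots,\bar u_m$ to an affine function with coefficients $O(\eta^{-2})$, and use the pre-activations
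$$u_j=\bar u_j-\eta^{-3}v_j.$$
At owned points $u_j=\bar u_j$. At all other data points $u_j\le C\eta^{-2}-\eta^{-3}/24$. Since $0\le\sigma(u)-u\le\log2$ for $u\ge0$, it follows that
$$x_j:=\sigma(u_j)/R_j=\bar x_j+O(\eta^2)\quad\text{on }\mathcal Z.$$

Take as outputs $x_1,\dots,x_{m-1}$ and $\eta^{-1}\sum_j(-1)^jx_j$. By (B.9), they differ from the labels by $O(1/R_2+\eta)=O(1/R_2)$. The loss is therefore $O(\mathrm L_{m-3}(\rho)^{-2})$. The parameter norm is $O(\eta^{-3})=O(R_k^3e^{3R_k})$, which is at most $e^{4R_k}=\rho$ for large $\rho$. ∎

## C Proof of Proposition 6.2

**A weighted gradient inequality.** Write $w=(\omega,b)$, where $\omega$ collects the first-layer parameters and $b$ the output parameters. In the coordinates $(e^{\omega_i})_i$ and $b$, the loss is definable in the structure of (F3). So is
$$N=\|\nabla_\omega f\|+(1+\|b\|)\|\nabla_bf\|.$$
For small $x>0$, choose definably in these coordinates a point $w(x)$ on the level set $\{f=f^*+x\}$ at which $N$ is within $x^2$ of its infimum over that set.

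For each nonzero germ $h$ definable in this structure, $xh'(x)/h(x)$ has a limit as $x\downarrow0$ by monotonicity. By (F3) the limit is finite. Hence $\|\omega'(x)\|\le C/x$ and $\|b'(x)\|\le C\|b(x)\|/x$. Differentiating $f(w(x))=f^*+x$ gives $1\le CN(w(x))/x$. Therefore
$$(1+\|w\|)\|\nabla f(w)\|\ge c\,(f(w)-f^*)\quad\text{whenever }f(w)-f^*\text{ is small}. \tag{C.1}$$

**The rate.** Work on the event used in the proof of Theorem 4.1, where $Y_n\to0$. Let $I_j=[2^j,2^{j+1})$ and $e_j=2^{-j/4}$, and put
$$G_j=\sum_{i\in I_j}\gamma_i\|\nabla f(W_i)\|^2,\qquad S_j=\sum_{l\ge j}G_l,\qquad Q_j=2^{-\bar\theta j}\max_{i\le2^j}(1+\|W_i\|)^2.$$
Letting $n'\to\infty$ in (3.1) gives
$$S_{j+1}-e_j\le Y_i\le S_j+e_j\qquad(i\in I_j). \tag{C.2}$$

Since $\sum_{i\in I_j}\gamma_i=\Theta(2^{\bar\theta j})$, (3.2) and Cauchy–Schwarz give $2^{\bar\theta/2}\sqrt{Q_{j+1}}\le\sqrt{Q_j}+C\sqrt{G_j}+e_j$. By Young's inequality there is $C_1$ with
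$$Q_{j+1}\le2^{-\bar\theta/2}Q_j+C_1(G_j+e_j). \tag{C.3}$$

For large $j$, (C.1) gives $\min_{i\in I_j}Y_i\le C\sqrt{G_jQ_{j+1}}\le C(G_j+Q_{j+1})$. Together with (C.2) and (C.3), this yields $S_j\le C(Q_j+G_j+e_j)$. Consequently $\Lambda_j=Q_j+(C_1+1)S_j$ satisfies
$$\Lambda_{j+1}\le\Lambda_j-(1-2^{-\bar\theta/2})Q_j-G_j+C_1e_j\le(1-c)\Lambda_j+Ce_j.$$
Thus $\Lambda_j$ decays geometrically in $j$, and (C.2) gives $Y_n=O(n^{-\alpha})$ for some $\alpha>0$. ∎
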